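# Gradient Flows for Sampling Curved Distributions: Polynomial Features, Ensemble Dynamics and Nonlinear Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine invariant samplers are insensitive to linear ill-conditioning, but they slow down on targets that concentrate near a curved set, such as the Rosenbrock density. We show that a large class of such targets can be sampled in polynomial time. The class consists of the densities on $\mathbb R^d$ that become log-concave after an unknown polynomial change of variables of degree $k$ whose inverse is a polynomial of degree $r$. The log-concave density is also unknown, and the target is accessed only through its unnormalized values.

Exact invariance under these changes of variables is impossible for an ensemble preconditioner. We introduce instead a hierarchy of Wasserstein metrics whose levels are interlaced by such maps, together with an ensemble method modeled on their gradient flows. From a warm start the method reaches total variation error $\varepsilon$ with $\mathrm{poly}(\binom{d+k}{k},r,1/\varepsilon)$ evaluations, however thin or curved the target is. By following a Fisher-Rao gradient flow out of the mode we remove the warm start. The running time then depends only polylogarithmically on the conditioning. For smooth targets the same bound on the number of evaluations holds without knowledge of the mode.

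**Keywords.** Sampling, gradient flow, affine invariance, ensemble methods, rounding, non-log-concave distributions.

## 1. Introduction

### 1.1. Context

We study the problem of sampling
$$\pi(\theta)\propto e^{-V(\theta)},\qquad\theta\in\mathbb R^d,$$
from evaluations of $V$. Chen, Huang, Huang, Reich and Stuart [6] organize gradient flow methods for this problem by their invariance. The Fisher-Rao flow is invariant under all diffeomorphisms and converges at a universal rate, but it has no readily computable rule for moving particles. Affine invariant flows do have such a rule, and they remove linear anisotropy.

Their last experiment exposes the gap between the two. On the Rosenbrock target
$$V(\theta)=\frac{\lambda(\theta_2-\theta_1^2)^2+(1-\theta_1)^2}{20},\tag{1.1}$$
every method tested deteriorates as $\lambda$ grows, whether or not it is affine invariant [6, §5.5]. The authors ask for other invariance properties and approximations able to handle such targets [6, §6.1].

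The density (1.1) is Gaussian in the coordinates $(\theta_1,\theta_2-\theta_1^2)$. This suggests a precise question. Suppose that a target is log-concave in *some* polynomial coordinates, which are not disclosed. Can it be sampled at a cost that is polynomial in the dimension and essentially independent of its thinness and curvature? We prove that it can.

### 1.2. Literature Review

#### 1.2.1. Affine Invariance

Affine invariant ensemble MCMC is developed in [12], and the covariance preconditioned Kalman-Wasserstein flow is introduced in [10]. Recent convergence theory treats finite ensembles [24], the mean-field flow [28] and Gaussian approximations [29]. These methods adapt to the target through a linear change of variables.

#### 1.2.2. Rounding and Annealing

Convex bodies and log-concave densities can be sampled in time polynomial in the dimension and in the logarithm of an aspect ratio [7, 17, 18]; see [14, 15] for recent work. The logarithmic dependence comes from *rounding*: samples from one distribution in an annealing sequence determine a linear map that makes the next one well conditioned. We keep this architecture and make the rounding nonlinear.

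#### 1.2.3. Nonconvex Sampling

The closest earlier results are [1] and [26]; see also [5] for star-shaped bodies. Abbasi-Yadkori, Bartlett, Gabillon and Malek [1] sample images of convex sets under unknown volume preserving maps. Their cost is polynomial in the bi-Lipschitz constants of the map and in the curvature of the boundary. Vempala and Wibisono [26] sample general compact sets from a warm start, at a cost polynomial in a Poincaré constant and a volume growth rate. They leave the generation of a warm start open.

For the slab $\{|\theta_1|\le1,\ |\theta_2-\theta_1^2|\le w\}$ these bounds are at best powers of $1/w$. Our class of maps is narrower and our dependence on the accuracy is worse. In exchange, our number of evaluations from a warm start does not depend on $w$, or on any of these geometric constants.

#### 1.2.4. Nonlinear Adaptation

Position dependent metrics [11] and learned transport maps [21] are established tools for curved targets. The idea of adapting a proposal through the covariance of nonlinear features comes from kernel adaptive Metropolis-Hastings [23]. Whitened polynomial features also underlie the empirical Christoffel function [16]. We are not aware of complexity bounds of the present kind for these methods.

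Our proposal uses the tangent step and projection of [27], and a final randomization in the manner of [25]. The use of polynomial inequalities along segments to obtain isoperimetric information is in the spirit of [20].

### 1.3. Our Contributions

Write $D=\binom{d+k}{k}$. Our results are the following:

- we introduce affine invariant Wasserstein metrics of every degree, which are interlaced by polynomial changes of variables, and show that exact invariance cannot be achieved (Propositions 3.1 and 3.2);
- we construct a derivative-free ensemble method that samples every target in our class from an $M$-warm start with $\mathrm{poly}(D,r,M,1/\varepsilon)$ evaluations, with no smoothness assumption and no dependence on the coefficients of the hidden map (Theorem 4.1);
- given the mode instead of a warm start, we sample and compute the normalization constant in time $\mathrm{poly}(D,r,1/\varepsilon,\log\kappa)$, where $\kappa$ measures the conditioning in the original coordinates (Theorem 4.3);
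- for smooth targets we obtain the same number of evaluations without the mode, although with no polynomial bound on the remaining computation (Corollary 4.4).

### 1.4. Organization

Section 2 defines the targets. Section 3 introduces the metrics, the flows and the ensemble method. Section 4 states the convergence results, and Section 5 concludes. The proofs are in three appendices.

## 2. Target Distributions

Throughout, $B$ is the closed unit ball of $\mathbb R^d$, $\mathrm{TV}$ is total variation distance, and $\mathrm{poly}$ denotes a universal polynomial. We count exact real arithmetic operations, including square roots, exponentials, logarithms, and draws of uniform and Gaussian variables.

### 2.1. Hidden Log-Concavity

**Definition 2.1.** A polynomial map $S:\mathbb R^d\to\mathbb R^d$ has *type* $(k,r)$ if it has degree at most $k$ and a polynomial inverse $T$ of degree at most $r$. A function $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is *$S$-convex* if $V\circ T$ is convex and lower semicontinuous. The class $\mathcal C(k,r)$ consists of the probability densities $\pi\propto e^{-V}$ such that $V$ is $S$-convex for some $S$ of type $(k,r)$.

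The polynomial $\det\nabla S$ has a polynomial reciprocal, so it is constant. Hence $\mathcal C(k,r)$ is the set of images of log-concave densities under the maps $T$. In particular, $V$ attains its minimum $V_\star$.

We say that $\pi$ has *scale* $\kappa\ge2$ if $\{V\le V_\star+1\}$ contains a ball of radius $1/\kappa$ and lies in $\kappa B$. Every member of the class has a finite scale. Our algorithms are given $k$, $r$ and $\kappa$, but not $S$ or $T$.

*Remark 2.2.* The class $\mathcal C(1,1)$ is the class of log-concave densities. The class $\mathcal C(2,2)$ contains (1.1) and the twisted Gaussians of [13]. More generally, $\mathcal C(k,k)$ contains every affine image of a random vector $(x,y)$ for which $(x,y-q(x))$ has a log-concave density, where $q$ is a polynomial map of degree at most $k$. Uniform distributions on images of convex bodies under $T$ are also included. ◊

### 2.2. Linear Preconditioning Is Not Enough

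**Proposition 2.3.** *Let $\pi$ be given by (1.1). Consider a Metropolis chain whose $j$-th proposal is $\theta+w^j$, where $w^j$ is independent of the state and has an arbitrary symmetric law, which may depend on $j$. Start from $\pi$ conditioned on $\{\theta_1<1\}$, whose density is at most $2\pi$. After $R$ steps the total variation distance to $\pi$ is at least $\frac12-6R\lambda^{-1/4}$.*

The proof is in Appendix A.1. The bound covers proposals preconditioned by the covariance of the target or of the current law.

## 3. Gradient Flow

### 3.1. Metric

Let $\rho$ be a density with finite moments. Let $p_1,\dots,p_D$ be an $L^2(\rho)$-orthonormal basis of the polynomials of degree at most $k$, and set
$$G_k(\theta,\rho)=\sum_i\nabla p_i(\theta)\nabla p_i(\theta)^T,\qquad P_k=G_k^{-1}.$$
This is a real analogue of the Bergman metric. It does not depend on the basis, because
$$w^TG_k(\theta,\rho)w=\sup\bigl\{(w\cdot\nabla q(\theta))^2:\ \deg q\le k,\ \mathrm{Var}_\rho(q)\le1\bigr\}.\tag{3.1}$$
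For $k=1$ the preconditioner $P_1$ is the covariance $C(\rho)$.

### 3.2. Flow Equation

In the formal framework of [6, §3.3], the preconditioned Wasserstein gradient flow of $\mathrm{KL}[\rho\|\pi]$ is
$$\partial_t\rho_t=\nabla\cdot\Bigl(\rho_tP_k(\theta,\rho_t)\nabla\log\frac{\rho_t}{\pi}\Bigr).\tag{3.2}$$
For $k=1$ this is the Kalman-Wasserstein flow. We also use the Fisher-Rao gradient flow, whose solution is [6, Appendix C.1]
$$\rho_t\propto\rho_0^{\,e^{-t}}\pi^{1-e^{-t}}.\tag{3.3}$$
Equation (3.2) is the model for our particle moves, and (3.3) provides the annealing path. Our theorems concern the discrete algorithm directly and use no property of solutions of (3.2).

### 3.3. Invariance

**Proposition 3.1.** *For every invertible affine map $\varphi$,*
$$P_k(\varphi(\theta),\varphi\#\rho)=\nabla\varphi\,P_k(\theta,\rho)\,\nabla\varphi^T,$$
*so (3.2) is affine invariant in the sense of [6]. If $S$ has type $(k,r)$, then*
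$$\nabla S(\theta)^T\,C(S\#\rho)^{-1}\,\nabla S(\theta)\ \preceq\ G_k(\theta,\rho)\ \preceq\ \nabla S(\theta)^T\,G_{kr}(S(\theta),S\#\rho)\,\nabla S(\theta).\tag{3.4}$$

The middle term of (3.4) can be computed without knowing $S$. In the hidden coordinates it lies between two metrics that depend only on the hidden density. This comparison replaces exact invariance, which is unavailable.

**Proposition 3.2.** *Let $d\ge3$ and $N\ge1$. There is no map $P$ from ensembles $(\theta^1,\dots,\theta^N)$ to positive definite matrices such that*
$$P(\varphi(\theta^1),\dots,\varphi(\theta^N))=\nabla\varphi(\theta^1)\,P(\theta^1,\dots,\theta^N)\,\nabla\varphi(\theta^1)^T$$
*for all invertible affine $\varphi$ and for the single shear $\theta_2\mapsto\theta_2+\theta_1^2$. The same holds on any nonempty set of ensembles that these maps and their inverses preserve.*

Both propositions are proved in Appendix A.2.

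### 3.4. Ensemble Dynamics

The method has a batch size $N\ge D$, a number of rounds $R$, a step size $\delta$, a truncation order $p$ and a noise level $\sigma$.

**Features.** Let $\mathsf m(\theta)\in\mathbb R^D$ list the monomials of degree at most $k$. A batch $\theta^1,\dots,\theta^N$ defines
$$\Psi(\theta)=\Sigma^{-1}\mathsf m(\theta),\qquad\Sigma\Sigma^T=\sum_{i=1}^N\mathsf m(\theta^i)\mathsf m(\theta^i)^T,\tag{3.5}$$
where $\Sigma$ is the Cholesky factor. It is almost surely invertible when the batch has a density. The matrix $N\nabla\Psi^T\nabla\Psi$ is the empirical version of $G_k$.

**Curved steps.** Let the columns of $O_\theta\in\mathbb R^{D\times d}$ be the Gram-Schmidt basis of the range of $\nabla\Psi(\theta)$. Define
$$\chi_\theta(\theta')=O_\theta^T\bigl(\Psi(\theta')-\Psi(\theta)\bigr).$$
The matrix $\nabla\chi_\theta(\theta)$ is invertible. So for $\xi\in\mathbb R^d$ there is a unique formal power series $\theta(t)=\theta+\sum_{j\ge1}c_jt^j$ with $\chi_\theta(\theta(t))=t\xi$. Each $c_j$ is found from its predecessors by solving a linear system with this matrix. Set
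$$Y(\theta,\xi)=\theta+\sum_{j=1}^pc_j,\qquad A(\theta,\xi)=\nabla\chi_\theta\bigl(Y(\theta,\xi)\bigr).$$
These are computed in $\mathrm{poly}(D,p)$ operations, without evaluating $V$.

**Transition.** Let $\mathcal N_\delta$ be the density of $\mathcal N(0,\delta^2I)$. The kernel $Q_\Psi$ stays at $\theta$ with probability $1/2$. Otherwise it draws $\xi\sim\mathcal N_\delta$ and independent standard Gaussians $\omega,\omega'$. If $A(\theta,\xi)$ is singular it stays at $\theta$. If not, it sets
$$\theta'=Y(\theta,\xi)+\sigma A(\theta,\xi)^{-1}\omega,\qquad\xi'=\chi_{\theta'}(\theta)+\sigma\omega'.$$
It accepts $\theta'$ with probability $1\wedge J(\theta',\xi',\theta,\xi)/J(\theta,\xi,\theta',\xi')$, where
$$J(\theta,\xi,\theta',\xi')=e^{-V(\theta)}\mathcal N_\delta(\xi)\,|\det A|\,\mathcal N_\sigma\bigl(A(\theta'-Y)\bigr)\,\mathcal N_\sigma\bigl(\xi'-\chi_{\theta'}(\theta)\bigr)$$
and $A,Y$ are evaluated at $(\theta,\xi)$. Accepted moves have density
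$$q(\theta,\theta')=\tfrac12e^{V(\theta)}\iint\min\{J(\theta,\xi,\theta',\xi'),J(\theta',\xi',\theta,\xi)\}\,d\xi\,d\xi'.\tag{3.6}$$
Thus $Q_\Psi$ is exactly $\pi$-reversible for every $\Psi$, even where the series diverges.

**Rounds.** Start with more than $NR$ independent particles of law $\nu_0$. In round $j=1,\dots,R$, remove the next $N$ particles and use them to form $\Psi_j$. Then move each remaining particle independently by $Q_{\Psi_j}$.

Let $\mathcal F_j$ be generated by the first $j$ batches. By induction, conditionally on $\mathcal F_j$ the remaining particles are independent with common law
$$\nu_j=\nu_{j-1}Q_{\Psi_j}.$$
A particle that survives all rounds therefore has law $\mathbb E\nu_R$.

## 4. Convergence

### 4.1. Warm Start

**Theorem 4.1.** *Let $M,\ell\ge1$, $\varepsilon\in(0,1)$ and $\kappa\ge2$. The parameters can be chosen as functions of $(d,k,r,M,\ell,\varepsilon,\kappa)$, with*
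$$N,\ R,\ \delta^{-1}\le\mathrm{poly}(D,r,M,\ell,\varepsilon^{-1}),\qquad p,\ \log\sigma^{-1}\le\mathrm{poly}(D,r,M,\ell,\varepsilon^{-1},\log\kappa),$$
*so that for every $\pi\in\mathcal C(k,r)$ of scale $\kappa$ and every density $\nu_0\le e^\ell\pi$,*
$$\mathbb E\,\mathrm{TV}(\nu_R,\pi)\le\varepsilon+\int(\nu_0-M\pi)_+\,d\theta.\tag{4.1}$$
*In particular, given independent draws from a density $\nu_0\le M\pi$, the method samples $\pi$ to total variation error $\varepsilon$ with $\mathrm{poly}(D,r,M,\varepsilon^{-1})$ evaluations of $V$ and $\mathrm{poly}(D,r,M,\varepsilon^{-1},\log\kappa)$ operations.*

For (1.1), with the initial law of Proposition 2.3, the number of evaluations is independent of $\lambda$.

The proof is in Appendix B. It works in the hidden coordinates, with the polynomial map $F=\Psi\circ T$, and uses discrete counterparts of the two sides of (3.4). First, $S$ is a linear function of the features. A short step in feature space is therefore short in the hidden coordinates, and it is typically accepted with probability bounded below. Second, $F$ is bounded on most of the current ensemble and has degree at most $kr$. Its derivatives are then bounded at most such points, so the steps are not too short.

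The main difficulty is that the metric is uncontrolled where the ensemble has not yet been. Moreover, our bound on the measure of the exceptional points is larger than the step size, so a direct conductance argument cannot discard them. Lemma B.3 shows that neither region can obstruct the dynamics.

### 4.2. Start from the Mode

**Assumption 4.2.** The set $\{V\le V_\star+1\}$ lies in $\kappa B$, and $V$ has a minimizer $\theta_\star$ such that
$$V(\theta)-V_\star\ge\kappa^{-1}|\theta-\theta_\star|^2\quad\text{if }V(\theta)\le V_\star+1,$$
$$V(\theta)-V_\star\le\kappa|\theta-\theta_\star|\quad\text{if }|\theta-\theta_\star|\le\kappa^{-1}.$$

**Theorem 4.3.** *Let $\pi\in\mathcal C(k,r)$ satisfy Assumption 4.2. There is an algorithm which, given $\theta_\star$, uses*
$$\mathrm{poly}(D,r,\varepsilon^{-1},\log\kappa)$$
*evaluations of $V$ and arithmetic operations, and returns a point whose law is within $\varepsilon$ of $\pi$ in total variation. Within the same bound, $\int e^{-V}$ can be estimated to relative error $\varepsilon$ with probability at least $3/4$. It suffices to know $\theta_\star$ to a precision $s_0$ with $\log s_0^{-1}\le\mathrm{poly}(D,r,\log\kappa)$.*

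The proof is in Appendix C.1. Without knowing $S$, we construct an initial density for which the entire Fisher-Rao trajectory (3.3) is log-concave in the hidden coordinates. The ensemble then follows this trajectory.

### 4.3. Start from an Arbitrary Point

We place the starting point at the origin.

**Corollary 4.4.** *Assume in addition that $V\in C^2(\mathbb R^d)$, that $\Omega=\{V\le V(0)+1\}$ lies in $\kappa B$, and that $|\nabla V|$ and $\|\nabla^2V\|$ are at most $\kappa$ on $\Omega$. Then the bound of Theorem 4.3 on the number of evaluations holds without any knowledge of $\theta_\star$.*

The proof, in Appendix C.2, locates the mode by a cutting plane argument. That step may use exponentially many arithmetic operations. The target (1.1) satisfies all of these assumptions with $\kappa=O(\lambda+\lambda^{-1})$.

## 5. Conclusions

### 5.1. Summary

Polynomial-time sampling with logarithmic dependence on the conditioning extends from log-concave densities to their images under unknown polynomial automorphisms of fixed degree, provided that the mode is known. Exact invariance under these maps is unattainable, but the comparison (3.4) is enough. We have not optimized the exponents, which are large, and we make no claim about practical efficiency.

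### 5.2. Open Technical Problems

1. Can Corollary 4.4 be achieved in polynomial time? Can the warm start be removed for uniform distributions, which have no distinguished mode?
2. Can the dependence on $1/\varepsilon$ in the sampling bounds be made polylogarithmic?
3. Do the results extend to non-polynomial coordinates with variable Jacobian, such as those describing funnels?

## Appendix A. Proofs for Preconditioning and Invariance

### A.1. Proof of Proposition 2.3

Under $\pi$, the variables $\theta_1\sim\mathcal N(1,10)$ and $y=\theta_2-\theta_1^2\sim\mathcal N(0,10/\lambda)$ are independent. An increment $w$ with $w_1>0$ changes $y$ by $w_2-2w_1\theta_1-w_1^2$. Bounding a minimum by a geometric mean and integrating in $y$ gives
$$\int_{1-w_1\le\theta_1<1}\min\{\pi(\theta),\pi(\theta+w)\}\,d\theta\le\int_{1-w_1}^1e^{-\lambda(w_2-2w_1\theta_1-w_1^2)^2/80}\,d\theta_1.$$
The right side is at most $\min\{w_1,8/(w_1\sqrt\lambda)\}\le3\lambda^{-1/4}$.

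The density of the chain remains at most $2\pi$. Hence each step enters $\{\theta_1\ge1\}$ with probability at most $6\lambda^{-1/4}$. This set has $\pi$-measure $1/2$. ∎

### A.2. Proofs of Propositions 3.1 and 3.2

Composition with an invertible affine map preserves the polynomials of degree at most $k$, so (3.1) gives the first claim of Proposition 3.1. Every affine function of $S(\theta)$ has degree at most $k$ in $\theta$. Every polynomial of degree at most $k$ in $\theta$ has degree at most $kr$ in $S(\theta)$. Inserting these two inclusions in (3.1) gives (3.4). ∎

For Proposition 3.2 we use the commutator identity behind Derksen's theorem on tame automorphisms [8]. The stated relation passes to the group generated by the given maps. By linear conjugation and composition, this group contains $\theta_2\mapsto\theta_2+c\theta_1^2$ for every $c$, as well as $\theta_3\mapsto\theta_3+\theta_1\theta_2$. The commutator of the latter with $\theta_2\mapsto\theta_2+c\theta_1^j$ is $\theta_3\mapsto\theta_3+c\theta_1^{j+1}$. By induction and permutation of coordinates, the group contains $\theta_2\mapsto\theta_2+q(\theta_1)$ for every polynomial $q$.

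Choose $q$ with a simple zero at each value taken by the first coordinates of the particles. This map fixes the ensemble. Its Jacobian at $\theta^1$ is $E=I+ce_2e_1^T$ with $c\ne0$. Hence $P=E^jP(E^j)^T$ for all $j$. The $(2,2)$ entry gives $2jcP_{12}+j^2c^2P_{11}=0$ for all $j$, contradicting $P_{11}>0$. ∎

## Appendix B. Proofs for Convergence from a Warm Start

### B.1. Preliminaries

We use four classical facts. The first three extend to vector valued maps by pairing with unit vectors.

**(F1)** (Markov; see [3].) A polynomial $q$ of degree at most $n$ on an interval of length $\tau$ satisfies $\sup|q'|\le2n^2\tau^{-1}\sup|q|$.

**(F2)** (Brudnyi and Ganzburg [4].) If $q$ has degree at most $j$ on $\mathbb R^d$ and $E\subset B$ has positive measure, then $\sup_B|q|\le(4d\,\mathrm{vol}B/\mathrm{vol}E)^j\sup_E|q|$.

**(F3)** (Banach [2].) The norm of a symmetric $j$-linear form on Euclidean space equals its supremum in absolute value over $(v,\dots,v)$, $v\in B$. Splitting into real and imaginary parts shows that allowing complex arguments increases the norm by a factor of at most $2^{j/2}$.

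**(F4)** (Lovász and Simonovits [17], in the functional form given by the coarea formula.) If $\mu$ is log-concave, $K$ is a convex body and $f$ is Lipschitz, then $\inf_c\int_K|f-c|\,d\mu\le\mathrm{diam}(K)\int_K|\nabla f|\,d\mu$.

Let $\pi\in\mathcal C(k,r)$ have scale $\kappa$, and let $u\ge1$. Write
$$U=V\circ T-V_\star,\qquad\mu=S\#\pi\propto e^{-U},\qquad K=\{U\le u\}.$$
By John's theorem we may compose $S$ with an affine map so that $B\subset K\subset dB$. We call this the *normal form at level $u$*. It is used only in the analysis.

**Lemma B.1.** *In the normal form the following hold.*

*(a) $\mu(U>s)\le2^de^{-s/2}$ for $s\ge0$, and $\{U\le s\}\subset3dsB$ for $s\ge u$.*

*(b) Let $\zeta\in(0,1)$ and $u=2d+2\log(2/\zeta)$. There are a number $h=h(d,\zeta)$ with $u\le h^{-1}\le\mathrm{poly}(d,\zeta^{-1})$ and a convex body $K_0$ with $\mu(K_0)\ge1-\zeta$, such that the sets $K_i=K_0+ihB$, $i\le3$, lie in $K$. The density of $\mu$ changes by at most a factor $2$ between points of $K_3$ at distance at most $h$.*

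*(c) On the complex ball of radius $t\ge1$, the maps $S,T$ and their first two derivatives are bounded by $\exp(\mathrm{poly}(D,r,\log(u\kappa t)))$. Their coefficients are bounded by $\exp(\mathrm{poly}(D,r,\log(u\kappa)))$.*

*Proof.* Let $z_\star\in K$ minimize $U$.

(a) Convexity gives $U(\frac{z+z_\star}2)\le U(z)/2$. Hence $\int e^{-U/2}\le2^d\int e^{-U}$, and the tail bound follows. Convexity also gives $\{U\le s\}\subset z_\star+\frac su(K-z_\star)$.

(b) Put $\alpha=\zeta/(2d+2u)$, $K_0=(1-\alpha)K$ and $h=\alpha/(6u)$. Since $U((1-\alpha)z)\le U(z)+\alpha u$,
$$\mu(K_0)\ge(1-\alpha)^de^{-\alpha u}\mu(K)\ge1-\zeta.$$
We have $K_3+\frac\alpha2B\subset K$ and $0\le U\le u$ on $K$. So the convex function $U$ is $(2u/\alpha)$-Lipschitz on $K_3$. Finally, $2uh/\alpha<\log2$.

(c) The set $\{U\le1\}\subset dB$ contains $z_\star+(K-z_\star)/u$. It therefore contains a ball of radius $1/u$, on which $|T|\le\kappa$. Likewise $|S|\le d$ on a ball of radius $1/\kappa$ inside $\kappa B$. Applying (F1) repeatedly along diameters, and then (F3), bounds all derivatives at the centers of these balls. The finite Taylor expansions give the claim. ∎

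Until the end of this appendix we use the normal form of part (b) and the coordinates $z=S(\theta)$. We write $Q$ for $Q_\Psi$ in these coordinates and put
$$F=\Psi\circ T,\qquad\deg F\le n:=kr.$$
The next two lemmas assume that, for some $\Lambda\ge1$,
$$|\nabla F(z)w|\ge|w|/\Lambda\qquad\text{for all }z,w\in\mathbb R^d.\tag{B.1}$$
For $b\ge1$, call $z$ *$b$-regular* if $\|\nabla^jF(z)\|\le4b^j$ for all $j\ge1$.

### B.2. Overlap at Regular Points

**Lemma B.2.** *There is a universal $c_0>0$ with the following property. One can choose $\delta,\varrho,\sigma,p$, depending only on the quantities in their respective bounds*
$$\delta^{-1},\varrho^{-1}\le\mathrm{poly}(d,b,\Lambda,h^{-1}),\qquad p,\log\sigma^{-1}\le\mathrm{poly}(D,r,b,\Lambda,h^{-1},\log\kappa),$$
*so that, whenever (B.1) holds and $x_0\in K_2$ is $b$-regular, the measures $Q(z,\cdot)$ with $|z-x_0|\le\varrho$ dominate a common measure of mass $c_0$.*

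*Proof.* We write $\mathcal K$ for quantities bounded by $\exp(\mathrm{poly}(D,r,b,\Lambda,h^{-1},\log\kappa))$, independently of $\sigma$ and $p$.

**Step 1 (The series converges).** By Taylor expansion and (F3), $\|\nabla F\|$ and $\|\nabla^2F\|$ are at most $L=17b^2$ on the complex ball of radius $1/(2b)$ about $x_0$. Put $\varrho_0=1/(2L\Lambda)$. For real $x$ with $|x-x_0|\le\varrho_0$, let
$$\tilde\chi_x(y)=\chi_{T(x)}(T(y))=O_{T(x)}^T(F(y)-F(x)).$$
For real $w$ we have $|\nabla\tilde\chi_x(x)w|=|\nabla F(x)w|$. Hence $\|\nabla\tilde\chi_x(x)^{-1}\|\le\Lambda$.

For complex $|\xi|\le\varrho_0/(2\Lambda)$, the map
$$y\mapsto y-\nabla\tilde\chi_x(x)^{-1}(\tilde\chi_x(y)-\xi)$$
is a $\frac12$-contraction of the complex ball $\{|y-x|\le\varrho_0\}$ into itself. Its fixed point $\iota_x(\xi)$ is the unique solution of $\tilde\chi_x(y)=\xi$ in that ball. It is holomorphic and $2\Lambda$-Lipschitz in $\xi$, and real for real $\xi$.

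The formal series of Section 3.4 is therefore the Taylor series of $t\mapsto T(\iota_x(t\xi))$. Cauchy's estimates on $|t|\le2$ and Lemma B.1(c) give
$$|Y(T(x),\xi)-T(\iota_x(\xi))|\le\mathcal K2^{-p}\qquad\text{for }|\xi|\le\varrho_0/(4\Lambda).\tag{B.2}$$

**Step 2 (Choice of $\delta$).** Let $H=(\nabla F(x_0)^T\nabla F(x_0))^{1/2}$, so that $\Lambda^{-1}I\preceq H\preceq LI$. Let
$$E=\{y:|H(y-x_0)|\le\delta\sqrt{2d}\},$$
and let $E'$ be its dilation by $2$ about $x_0$. For $x,y\in E'$, the bound on $\nabla^2F$ gives
$$|\tilde\chi_x(y)|=|H(y-x)|+O(L\Lambda^2d\delta^2),\qquad|\nabla\tilde\chi_x(y)w|\ge\bigl(1-O(L\Lambda^2\sqrt d\,\delta)\bigr)|Hw|.$$
Choose an inverse polynomial $\delta$ so small that $E'$ lies within $\frac12\min\{h,\varrho_0\}$ of $x_0$, that $5\delta\sqrt d\le\varrho_0/(4\Lambda)$, and that for $x,y\in E'$
$$|\tilde\chi_x(y)|\le|H(y-x)|+\delta/\sqrt d,\qquad|\det\nabla\tilde\chi_x(y)|\ge\tfrac12\det H.\tag{B.3}$$
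Put $\varrho=\delta/(L\sqrt d)$.

**Step 3 (A lower bound for the transition density).** Fix $z$ with $|z-x_0|\le\varrho$, so that $z\in E$, and fix $z'\in E$. Put $\theta=T(z)$ and $\theta'=T(z')$. In (3.6) restrict the integration to
$$\xi=\chi_\theta(\theta')+\sigma\omega,\qquad\xi'=\chi_{\theta'}(\theta)+\sigma\omega',\qquad|\omega|,|\omega'|\le\sqrt{2d}.$$
Take $\sigma\le\delta/(2d)$. By (B.3), both $|\xi|$ and $|\xi'|$ are at most $|H(z'-x_0)|+3\delta/\sqrt d$. So (B.2) applies to them, and
$$\min\{\mathcal N_\delta(\xi),\mathcal N_\delta(\xi')\}\ge e^{-9}\mathcal N_\delta(H(z'-x_0)).$$

Take $p=\lceil2\log_2\sigma^{-1}\rceil$, and write $Y=Y(\theta,\xi)$ and $A=A(\theta,\xi)$. Since $z'=\iota_z(\chi_\theta(\theta'))$, (B.2) gives $|Y-\theta'|\le\mathcal K\sigma$.

Choose $\sigma^{-1}$ to be a sufficiently large quantity of type $\mathcal K$. Then $S$ maps this neighborhood of $\theta'$ into $E'$, and the first two derivatives of $\chi_\theta=\tilde\chi_z\circ S$ are bounded there by $\mathcal K$. By (B.2), $\chi_\theta(Y)=\xi+O(\mathcal K\sigma^2)$. Expanding $\chi_\theta$ about $Y$ gives
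$$A(\theta'-Y)=\chi_\theta(\theta')-\chi_\theta(Y)+O(\mathcal K\sigma^2)=-\sigma\omega+O(\mathcal K\sigma^2).$$
We may choose $\sigma$ so that the last error is at most $\sigma/\sqrt d$. Then $\mathcal N_\sigma(A(\theta'-Y))\ge e^{-2}\mathcal N_\sigma(\sigma\omega)$. Also $|\det A|\ge\frac12|\det\nabla S|\det H$ by (B.3). Thus, for a universal $c>0$,
$$J(\theta,\xi,\theta',\xi')\ge c\,e^{-V(\theta)}|\det\nabla S|\det H\;\mathcal N_\delta(H(z'-x_0))\,\mathcal N_\sigma(\sigma\omega)\,\mathcal N_\sigma(\sigma\omega').$$

Exchanging the two points gives the same bound for $J(\theta',\xi',\theta,\xi)$ with $c/2$ in place of $c$, because $e^{-V(\theta')}\ge\frac12e^{-V(\theta)}$ by Lemma B.1(b). A standard Gaussian has norm at most $\sqrt{2d}$ with probability at least $1/2$. Integrating in $\xi,\xi'$ and changing variables from $\theta'$ to $z'$, we find that $Q(z,\cdot)$ dominates $c/16$ times the restriction of $\mathcal N(x_0,\delta^2H^{-2})$ to $E$. This restriction has mass at least $1/2$. ∎

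### B.3. Dissipation

Norms of functions are taken with respect to $\mu$.

**Lemma B.3.** *Let $\varepsilon\in(0,1)$ and take $\zeta=\varepsilon/4$ in Lemma B.1(b). There are $b,\eta$ with $b,\eta^{-1}\le\mathrm{poly}(d,n,\varepsilon^{-1})$, independent of $\Lambda$, with the following property. Assume (B.1) and choose $\delta,\sigma,p$ as in Lemma B.2. If $f:\mathbb R^d\to[0,1]$ satisfies*
$$\int_{|F|>1}f\,d\mu\le\eta\qquad\text{and}\qquad\|f-\mu(f)\|_1\ge\varepsilon,$$
*then*
$$\|f\|_2^2-\|Qf\|_2^2\ge1/\mathrm{poly}(d,n,\varepsilon^{-1},\Lambda).$$

*Proof.* Let $v$ be uniform on $B$.

**Step 1 ($f$ varies at scale $h$).** Put $\mathrm{osc}(z)=\mathbb E_v|f(z+hv)-f(z)|$ and
$$\bar f(z)=(d+1)\,\mathbb E_v\bigl[(1-|v|)f(z+hv)\bigr].$$
The weight $(d+1)(1-|v|)$ has mean one and vanishes on $\partial B$. It and its gradient are bounded by $d+1$. Hence
$$|\bar f-f|\le(d+1)\,\mathrm{osc},\qquad|\nabla\bar f|\le(d+1)h^{-1}\mathrm{osc}.$$
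For every $c\in[0,1]$ we have $\int_{K_0}|f-c|\,d\mu\ge\varepsilon/2-\zeta=\varepsilon/4$. Applying (F4) to $\bar f$ on $K_0$ gives $\int_{K_0}\mathrm{osc}\,d\mu\ge\varepsilon h/(24d^2)$.

Split $f(z)-f(z+hv)$ into its positive and negative parts. In the negative part substitute $(z+hv,-v)$ for $(z,v)$, which costs a factor $2$ in the density. We obtain
$$\int_{K_1}\mathbb E_v\bigl(f(z)-f(z+hv)\bigr)_+\,d\mu(z)\ge4\gamma,\qquad\gamma:=\frac{\varepsilon h}{288d^2}.\tag{B.4}$$

**Step 2 (Few points are close to leaving a sublevel set).** For $v\in B$ and $s,\tau>0$, let
$$Z(v,s,\tau)=\Bigl\{z:\ |F(z)|\le s<\max_{|t|\le\tau}|F(z+thv)|\Bigr\}.$$
Consider a line $t\mapsto z+thv$. If the polynomial $|F|^2-s^2$ vanishes identically on it, the line misses $Z$. Otherwise this polynomial has at most $2n$ roots, and every parameter corresponding to a point of $Z$ is within $\tau$ of one of them. So these parameters have measure at most $4n\tau$.

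For each $t\in[0,1]$, Lemma B.1(b) gives $\mu(Z\cap K_2)\le2\mu\{z\in K_3:z+thv\in Z\}$. Integrating in $t$ yields
$$\mu\bigl(Z(v,s,\tau)\cap K_2\bigr)\le8n\tau.\tag{B.5}$$

**Step 3 (Derivative bounds outside a small set).** Put
$$\tau_0=\frac\gamma{8n},\qquad\tau_1=\frac{\gamma\tau_0}{128n^3},\qquad b=\frac{8dn^2}{\tau_1h}.$$
Let $\mathcal B$ be the set of $z\in K_2$ that belong to $Z(v,2,\tau_1)$ for more than half of the $v\in B$. By (B.5), $\mu(\mathcal B)\le16n\tau_1$.

Suppose that $z\in K_2\setminus\mathcal B$ and $|F(z)|\le2$. For at least half of the $v\in B$ we have $|F|\le2$ on $z+[-\tau_1h,\tau_1h]v$. For these $v$, repeated use of (F1) gives
$$|\nabla^jF(z)[v,\dots,v]|\le2\bigl(n^2/(\tau_1h)\bigr)^j.$$
The vector on the left is a polynomial of degree $j$ in $v$. So (F2) and (F3) give
$$\|\nabla^jF(z)\|\le2b^j\qquad\text{for all }j\ge1.\tag{B.6}$$

**Step 4 (Typical segments are regular until they leave $\{|F|\le2\}$).** Give $(z,v)$ the measure $\mu|_{K_1}\otimes\mathrm{Unif}(B)$, and put $z_t=z+thv\in K_2$ for $t\in[0,1]$. For each fixed $t$ the law of $z_t$ is at most $2\mu$.

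Call $(z,v)$ *exceptional* if $z\in Z(v,1,\tau_0)$, or if $\{t\in[0,1]:z_t\in\mathcal B\}$ has measure greater than $\tau_0/(4n^2)$. The exceptional pairs have measure at most
$$8n\tau_0+32n\tau_1\cdot4n^2/\tau_0=2\gamma.$$

Take a nonexceptional pair with $|F(z_0)|\le1$. Let $\tau\le1$ be maximal such that $|F(z_t)|\le2$ on $[0,\tau]$. Then $\tau\ge\tau_0$.

Fix $j\ge1$ and $w\in B$. Let $X$ be the maximum norm on $[0,\tau]$ of the polynomial $t\mapsto\nabla^jF(z_t)[w,\dots,w]$. By (B.6), its norm is at most $2b^j$ outside a set of measure at most $\tau/(4n^2)$. By (F1), its derivative has norm at most $2n^2X/\tau$. Hence $X\le2b^j+X/2$. It follows that *every* $z_t$ with $t\le\tau$ is $b$-regular.

If $\tau<1$, then $|F(z_\tau)|=2$, and (F1) shows that $|F(z_t)|>1$ for $\tau-\tau/(4n^2)<t\le\tau$. This interval contains a multiple $t_*$ of $1/m_1$, where $m_1=\lceil4n^2/\tau_0\rceil$.

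**Step 5 (Passing to the scale of the kernel).** Put $\Delta(z)=\int|f(z)-f(y)|\,Q(z,dy)$. If $x\in K_2$ is $b$-regular and $|x-x'|\le\varrho$, then Lemma B.2 and the triangle inequality give
$$c_0|f(x)-f(x')|\le\Delta(x)+\Delta(x').$$
Let $m_2$ be the least positive multiple of $m_1$ with $h/m_2\le\varrho$. We claim that every nonexceptional pair satisfies
$$\bigl(f(z_0)-f(z_1)\bigr)_+\le\frac2{c_0}\sum_{i=0}^{m_2}\Delta(z_{i/m_2})+\sum_{i=0}^{m_1}\bigl(f\mathbf 1_{|F|>1}\bigr)(z_{i/m_1}).\tag{B.7}$$
There are three cases.

- If $|F(z_0)|>1$, the term $i=0$ of the second sum is enough.
- If $|F(z_0)|\le1$ and $\tau=1$, telescope along the points $z_{i/m_2}$.
- If $|F(z_0)|\le1$ and $\tau<1$, bound the left side by $f(z_0)\le|f(z_0)-f(z_{t_*})|+f(z_{t_*})$ and telescope up to $t_*$.

Integrating (B.7) and using (B.4) gives
$$4\gamma\le2\gamma+\frac{4(m_2+1)}{c_0}\int\Delta\,d\mu+2(m_1+1)\eta.$$
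Set $\eta=\gamma/(2m_1+2)$. Neither $\eta$ nor $b$ depends on $\Lambda$, and $\int\Delta\,d\mu\ge c_0\gamma/(4m_2+4)$.

Finally, $Q$ is reversible and lazy, so its spectrum on $L^2(\mu)$ lies in $[0,1]$. Therefore
$$\|f\|_2^2-\|Qf\|_2^2\ge\langle f,(I-Q)f\rangle=\tfrac12\iint|f(z)-f(y)|^2\,Q(z,dy)\,d\mu(z)\ge\tfrac12\Bigl(\int\Delta\,d\mu\Bigr)^2.\qquad∎$$

### B.4. Proof of Theorem 4.1

Apply Lemma B.3 with $\varepsilon'=\varepsilon/M$. This fixes the normal form, $b$ and $\eta$. Then set, in this order,
$$N=\lceil8D/\eta\rceil,\qquad s=u+2(\ell+d+\log4N),\qquad\Lambda=3ds\sqrt N.$$
Choose $\delta,\sigma,p$ by Lemma B.2, and let $c_1$ be the resulting lower bound in Lemma B.3. Only $\sigma$ and $p$ depend on $\kappa$.

In the hidden coordinates, put $f_0=\min\{M^{-1}d\nu_0/d\mu,1\}$ and $f_j=Q_{\Psi_j}f_{j-1}$. Reversibility gives
$$0\le f_j\le1,\qquad\mu(f_j)=\mu(f_0),\qquad Mf_j\,\mu\le\nu_j\le e^\ell\mu.$$
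Condition on $\mathcal F_{j-1}$, so that batch $j$ consists of $N$ independent draws from $\nu_{j-1}$. Write $\Psi=\Psi_j$.

**The features are bounded on most of the ensemble.** Add an independent point $\theta^{N+1}$ with the same law. Write $\mathsf m_i=\mathsf m(\theta^i)$ and $\mathsf G=\sum_{i\le N+1}\mathsf m_i\mathsf m_i^T$. The leverage scores $\mathsf m_i^T\mathsf G^{-1}\mathsf m_i$ are exchangeable and sum to $D$. By the Sherman-Morrison formula, the last one equals $x/(1+x)$ with $x=|\Psi(\theta^{N+1})|^2$.

Hence $\mathbb P(x>1)\le2D/(N+1)\le\eta/4$. So with probability at least $3/4$ over the batch,
$$\int_{|F|>1}f_{j-1}\,d\mu\le\nu_{j-1}(|F|>1)\le\eta.$$

**The features control the hidden coordinates.** By Lemma B.1(a), all the points $z^i=S(\theta^i)$ lie in $3dsB$ with probability at least $1-Ne^\ell2^de^{-s/2}\ge3/4$.

Since $\deg S\le k$, we have $S=\mathsf L\Psi$ for some $d\times D$ matrix $\mathsf L$. By (3.5), $\sum_i\Psi(\theta^i)\Psi(\theta^i)^T=I$. Hence $\mathsf L\mathsf L^T=\sum_iz^i(z^i)^T$, and $\|\mathsf L\|\le\Lambda$ on this event. Differentiating $\mathsf LF(z)=z$ gives (B.1).

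**Conclusion.** Both events hold with probability at least $1/2$. Whatever the batch, $Q_{\Psi_j}$ contracts $L^1(\mu)$ and $L^2(\mu)$. Thus
$$\mathbb E\bigl[\|f_{j-1}\|_2^2-\|f_j\|_2^2\bigr]\ge\frac{c_1}2\,\mathbb P\bigl(\|f_{j-1}-\mu(f_0)\|_1\ge\varepsilon'\bigr)\ge\frac{c_1}2\,\mathbb P\bigl(\|f_R-\mu(f_0)\|_1\ge\varepsilon'\bigr).$$
Sum over $j\le R=\lceil4/(c_1\varepsilon)\rceil$. The last probability is then at most $\varepsilon/2$. On the complementary event,
$$\mathrm{TV}(\nu_R,\mu)\le\int(1-Mf_R)_+\,d\mu\le1-M\mu(f_0)+\frac{M\varepsilon'}2.$$
Since $1-M\mu(f_0)=\int(\nu_0-M\pi)_+$, this proves (4.1).

For the last assertion, take $\ell=1+\log M$ and use $NR+1$ particles. There are at most $R(NR+1)$ transitions. Each needs at most two evaluations and $\mathrm{poly}(D,p)$ operations, and each feature map needs $\mathrm{poly}(D,N)$ operations. ∎

## Appendix C. Proofs for Convergence without a Warm Start

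Assumption 4.2 implies that $\pi$ has scale $\kappa$. We use the normal form at level $1$. For the analysis we normalize $V_\star=0$; the algorithms do not use this value.

### C.1. Proof of Theorem 4.3

**Step 1 (An $S$-convex confining potential).** By Lemma B.1(c), there is a number $\mathcal K\ge2\kappa$, determined by $(D,r,\kappa)$, with $\log\mathcal K\le\mathrm{poly}(D,r,\log\kappa)$, such that $\|\nabla S\|\le\mathcal K$ on $\kappa B$ and $\|\nabla^2T\|\le\mathcal K$ on $dB$. Put
$$s=\mathcal K^{-3},\qquad s_0=\frac{s^2}{16\kappa^2},\qquad\ell_0=1+\log\bigl((1+d!)(\kappa/s_0)^d\bigr),\qquad\Gamma=\frac{d\ell_0}{s_0^2}.$$
Given $\hat\theta$ with $|\hat\theta-\theta_\star|\le s_0$, define
$$W(\theta)=\Gamma\max\Bigl\{0,\ \min\{|\theta-\hat\theta|^2,s^2\}-s_0^2,\ 16\kappa\bigl(V(\theta)-V(\hat\theta)-2\kappa s_0\bigr)\Bigr\}.$$
This function can be evaluated from $V$. On the ball $B_0=\hat\theta+s_0B$ we have $V\le2\kappa s_0\le\frac13$, and hence $W=0$.

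We claim that $W$ is $S$-convex. If $|\theta-\hat\theta|>3s/4$, then $V(\theta)\ge s^2/(4\kappa)$ by Assumption 4.2, while $V(\hat\theta)\le\kappa s_0$. The third entry of the maximum is then at least $s^2$. So on this open set $W$ agrees with an $S$-convex function.

The open set $\{z:|T(z)-\hat\theta|<s\}$ lies in $K$. There, as in Polyak's convexity principle [22],
$$\nabla^2|T-\hat\theta|^2=2\nabla T^T\nabla T+2(T-\hat\theta)\cdot\nabla^2T\succeq2(\mathcal K^{-2}-s\mathcal K)I=0.$$
On this set $W\circ T$ is a maximum of locally convex functions.

The two regions cover the space. So $W\circ T$ is finite and locally convex on the convex set $\{U<\infty\}$, and infinite elsewhere. It is therefore convex. It is also lower semicontinuous, which proves the claim.

**Step 2 (The Fisher-Rao trajectory).** For $a\in[0,1]$ let
$$\pi^a=e^{-V-aW}/Z(a),$$
with $\pi^0=\pi$. By (3.3), $t\mapsto\pi^{e^{-t}}$ is the Fisher-Rao gradient flow started from $\pi^1$. Each $\pi^a$ belongs to $\mathcal C(k,r)$. It has scale $1/s_0$, because $V+aW$ has minimum $0$ and $B_0\subset\{V+aW\le1\}\subset\kappa B$.

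Let $v_0=\mathrm{vol}B_0$. Convexity and the constancy of $\det\nabla S$ give $\mathrm{vol}\{V\le t\}\le t^d\,\mathrm{vol}(\kappa B)$ for $t\ge1$. Hence
$$Z(0)\le(1+d!)\,\mathrm{vol}(\kappa B)=e^{\ell_0-1}v_0.$$
Outside the ball of radius $(1+1/d)s_0$ about $\hat\theta$ we have $W\ge\ell_0$. Therefore
$$v_0/e\le Z(1)\le(e+1)v_0,\qquad Z(0)\le e^{\ell_0}Z(1).$$
In particular, the uniform density on $B_0$ is at most $11\pi^1$.

For $a'\le a$ we have $\pi^a\le\frac{Z(a')}{Z(a)}\pi^{a'}$, and Hölder's inequality gives
$$\frac{Z(a')}{Z(a)}\le\Bigl(\frac{Z(0)}{Z(a)}\Bigr)^{1-a'/a}\le e^{\ell_0(1-a'/a)}.$$
Set $a_j=e^{-j/\ell_0}$ for $0\le j\le j_*=\lceil\ell_0\log(80d\kappa\Gamma)\rceil$, and set $a_{j_*+1}=0$. Write $\pi_j=\pi^{a_j}$. Then $\pi_j\le e\,\pi_{j+1}$ for $j<j_*$.

For the last step, note that $W\le16\kappa\Gamma(1+V)$, and that $\pi(V\le4d)\ge\frac12$ by Lemma B.1(a). Thus $Z(a_{j_*})/Z(0)=\mathbb E_\pi e^{-a_{j_*}W}\ge1/(2e)$. In all cases,
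$$Z(a_{j+1})\le11Z(a_j),\qquad\pi_j\le11\pi_{j+1}.\tag{C.1}$$
Moreover, $j_*\le\mathrm{poly}(D,r,\log\kappa)$.

**Step 3 (Following the trajectory).** Choose the parameters of Theorem 4.1 for $M=11$, $\ell=3(j_*+2)$, accuracy $\varepsilon/(j_*+2)$ and scale $1/s_0$. Draw $(j_*+2)NR+1$ independent points uniformly from $B_0$. For $j=0,\dots,j_*+1$, run $R$ rounds with target $\pi_j$.

Conditionally on the earlier batches, the particles entering stage $j$ are independent with some common law $\nu$. The kernels preserve their targets, so (C.1) gives $\nu\le11^{j+1}\pi_j\le e^\ell\pi_j$. The last term of (4.1) vanishes for $j=0$. For $j\ge1$ it is
$$\int(\nu-11\pi_j)_+\le\int(\nu-\pi_{j-1})_+=\mathrm{TV}(\nu,\pi_{j-1}).$$
The expected error thus grows by at most $\varepsilon/(j_*+2)$ in each stage. The last particle has law within $\varepsilon$ of $\pi$, and the total cost is $\mathrm{poly}(D,r,\varepsilon^{-1},\log\kappa)$.

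**Step 4 (The normalization constant).** For any additive normalization of $V$,
$$\frac{Z(a_j)}{Z(a_{j+1})}=\mathbb E_{\pi_{j+1}}e^{-(a_j-a_{j+1})W},\qquad\frac{v_0e^{-V(\hat\theta)-2\kappa s_0}}{Z(1)}=\mathbb E_{\pi_0}\bigl[\mathbf 1_{B_0}e^{V-V(\hat\theta)-2\kappa s_0}\bigr].$$
The product of these $j_*+2$ quantities determines $Z(0)$. Each is at least $1/11$, and each is the mean of a computable function with values in $[0,1]$.

Independent runs of Step 3, stopped at the relevant stage and with a polynomially smaller error, give approximate samples from each $\pi_j$. By Hoeffding's inequality, polynomially many runs estimate all the means to within $\varepsilon/(100(j_*+2))$ with probability at least $3/4$. This gives $Z(0)$ to relative error $\varepsilon$. ∎

### C.2. Proof of Corollary 4.4

Put $\gamma=s_0^2/(5\kappa)$. By Assumption 4.2 and Theorem 4.3, it suffices to find $\hat\theta$ with $V(\hat\theta)\le5\gamma$. This is a hidden convex minimization problem in the sense of [9]. We apply the classical centerpoint cutting plane principle to a finite family of candidate descent fields.

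**Candidate fields.** Let $X_\star(\theta)=\nabla S(\theta)^{-1}(S(\theta)-S(\theta_\star))$. Convexity of $U$ gives $X_\star\cdot\nabla V\ge V$.

This field is determined by the $dD$ coefficients of $S-S(\theta_\star)$. By Lemma B.1(c), there is $\mathcal K\ge1$ with $\log\mathcal K\le\mathrm{poly}(D,r,\log\kappa)$ such that, over all admissible targets:

- these coefficients are bounded by $\mathcal K$;
- $X_\star$ and $\nabla S^{-1}=(\nabla T)\circ S$ are bounded by $\mathcal K$ on $\kappa B$;
- $X_\star$ is a $\mathcal K$-Lipschitz function of the coefficients, uniformly on $\kappa B$.

Divide the cube of coefficients into cells of diameter $\gamma/(\kappa\mathcal K)$. Keep one admissible field from each cell that contains one, and extend it by zero outside $\kappa B$. This gives a family $\mathcal H$, independent of $V$, with $\log|\mathcal H|\le\mathrm{poly}(D,r,\log\kappa)$. Some $X_0\in\mathcal H$ satisfies
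$$X_0\cdot\nabla V\ge V-\gamma\qquad\text{on }\Omega.\tag{C.2}$$

**One elimination round.** For each $\theta$, let $\bar X(\theta)$ be a centerpoint of the values $X(\theta)$ of the surviving fields. This means that every closed half-space containing $\bar X(\theta)$ contains at least a fraction $1/(d+1)$ of those values, counted with multiplicity. Such a point exists [19, §1.4], and $|\bar X|\le\mathcal K$.

Put $h=\gamma/(\kappa\mathcal K^2)$ and define
$$\theta^0=0,\qquad\theta^{i+1}=\theta^i-h\bar X(\theta^i).$$
Computing this sequence requires no evaluation of $V$.

Let $e_i=V(\theta^i)-V(0)+i\gamma h$. Then $e_0=0$. Since $V(0)\le X_\star(0)\cdot\nabla V(0)\le\mathcal K\kappa$, we have $e_I>0$ for $I=\lceil\mathcal K\kappa/(\gamma h)\rceil+1$. Bisection finds, with $O(\log I)$ evaluations, an index $i$ such that $e_i\le0<e_{i+1}$.

At this index $V(\theta^i)\le V(0)$, so the ball of radius $1/\kappa$ about $\theta^i$ lies in $\Omega$. Taylor's formula gives
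$$-\gamma h<V(\theta^{i+1})-V(\theta^i)\le-h\,\bar X(\theta^i)\cdot\nabla V(\theta^i)+\gamma h.$$
Hence $\bar X(\theta^i)\cdot\nabla V(\theta^i)<2\gamma$.

With $d$ further evaluations, finite differences give a vector $g$ such that $|g-\nabla V(\theta^i)|\le\gamma/\mathcal K$. Then $\bar X(\theta^i)\cdot g\le3\gamma$. Record $\theta^i$, and delete every surviving field with $X(\theta^i)\cdot g\le3\gamma$. This deletes at least a fraction $1/(d+1)$ of them.

**Conclusion.** After $O(d\log(2|\mathcal H|))$ rounds no field remains. In the round that deletes $X_0$, the recorded point satisfies $X_0\cdot\nabla V\le4\gamma$, so $V\le5\gamma$ there by (C.2). We take $\hat\theta$ to be the recorded point with the smallest value of $V$. The number of evaluations used is $\mathrm{poly}(D,r,\log\kappa)$. ∎
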